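\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,latexsym}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spn}{span}
\newenvironment{pf}{\noindent\textbf{Proof}.}{\hfill$\Box$\medskip}

\begin{document}
\title{Low-rank structure and fast solution of an implicit difference scheme for time-space fractional convection-diffusion equations with time-dependent coefficients}
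\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the second order implicit difference scheme of Gu, Huang, Ji, Carpentieri and Alikhanov for convection-diffusion equations of order $0<\alpha<1$ in time and $1<\beta\le2$ in space, with $M$ time steps and $N$ space intervals. Let the convection coefficient and the nonnegative diffusion coefficients depend on time only. For zero source, we prove that all time levels lie within relative distance $\eps$ of one explicit rational Krylov space of dimension
\[
\cO\Big(\frac{\log N}{1-\alpha}\,\log\frac{MN}{(1-\alpha)\eps}\Big).
\]
The space depends on the initial vector but not on the coefficients, for which no bound, smoothness or ellipticity is required. The dimension is optimal up to a constant factor when $\alpha\ge1/2$, $N$ is large, $N\le M\le1/\eps$ and $(1-\alpha)^{-1}\log(1/\eps)\le N^{1/20}$. For fixed orders and a source with a bounded number of separated terms, the whole discrete solution can then be computed in factored form in $\cO(M+N)$ arithmetic operations, up to logarithms of $M$, $N$, $1/\eps$ and the size of the coefficients. Time stepping costs at least of order $MN$. On a $d$-dimensional cube we obtain the corresponding count $\cO(M+N^d)$ for uniformly elliptic problems whose coefficients are uniformly analytic in space and arbitrary in time, if the time step is below a mesh-independent threshold.

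\medskip
\emph{AMSC}: 65M06, 65M22, 65F55, 15B05, 35R11.
\end{abstract}

\section{Introduction}
\label{sec1}

Fractional differential equations describe transport processes with long waiting times and long jumps, such as the spreading of tracers in groundwater; see \cite{Pod,MK,BWM}. In this paper we consider the cost of solving the time-space fractional convection-diffusion equation (TSFCDE)
\begin{equation}
\begin{cases}
\partial^{\alpha}_{0,t}u=\gamma(t)\,\partial_xu+d_+(t)\,{}_0D^{\beta}_xu+d_-(t)\,{}_xD^{\beta}_1u+f,& 0<x<1,\ 0<t\le T,\\
u(x,0)=\phi(x),\qquad u(0,t)=u(1,t)=0,
\end{cases}
\label{pde}
\end{equation}
where $0<\alpha<1$, $1<\beta\le2$, $\gamma$ is real and $d_\pm\ge0$. The Caputo derivative and the left Riemann--Liouville derivative are
\[
\partial^{\alpha}_{0,t}u=\frac1{\Gamma(1-\alpha)}\int_0^t\frac{\partial_su(x,s)}{(t-s)^{\alpha}}\,ds,\qquad
{}_0D^{\beta}_xu=\frac{\partial_x^2}{\Gamma(2-\beta)}\int_0^x\frac{u(y,t)}{(x-y)^{\beta-1}}\,dy .
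\]
The right derivative ${}_xD^\beta_1$ is defined by reflection, and both space derivatives equal $\partial_x^2$ when $\beta=2$.

Shifted Gr\"unwald discretizations \cite{MT} lead to dense matrices with Toeplitz structure, which can be treated by the fast Fourier transform (FFT) and by circulant preconditioners \cite{WW,LS}. Gu, Huang, Ji, Carpentieri and Alikhanov \cite{Gu} combined Alikhanov's formula \cite{Ali} with the weights of Hao, Sun and Cao \cite{HSC}. They obtained an implicit difference scheme (IDS) for (\ref{pde}) that is of second order for smooth solutions. For constant coefficients they represent the inverse of the coefficient matrix once, by the Gohberg--Semencul formula \cite{GS}. For time-dependent coefficients they solve a new Toeplitz system at each level. The history sums can also be accelerated \cite{HLS,YSZ}, and hierarchical matrices offer an alternative to the FFT \cite{MMR}. However, any method that forms the solution vector at each level needs at least of order $MN$ operations for $M$ steps and $N$ space intervals. In contrast, the coefficients and the initial vector consist of only $\cO(M+N)$ numbers.

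Low-rank methods aim to close this gap; see \cite{BSS} for fractional equations. When the coefficients do not depend on time, rank bounds follow from rational approximation of a function of one matrix. This is the approach of Beckermann and Townsend \cite{BT} to Sylvester equations, and of Kressner and Luce \cite{KL} to the displacement rank of a Toeplitz matrix exponential. It meets two obstacles in (\ref{pde}). First, the matrices at different levels do not commute, so the solution operator is not a function of one matrix, and the algebraic bound on its displacement rank grows with $M$. Numerically low rank is reported as an observation for nonautonomous problems in \cite{DGP}, but we know of no polylogarithmic rank bound that covers (\ref{pde}). Second, for $\alpha=1$ strong convection destroys low rank. The Kolmogorov widths of transport problems decay only algebraically \cite{OR}, and \cite[Example 3.12]{KL} shows the related growth of the numerical displacement rank for central differences.

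We show that both obstacles can be overcome for every $\alpha<1$. Our results are as follows.
\begin{enumerate}
\item At every time level, the solution operator of the IDS is close to a twisted circulant plus a matrix of low rank, both taken from small fixed spaces (Theorem \ref{thm1}). This is an approximate formula of Gohberg--Semencul type for the whole evolution. It holds uniformly over \emph{all} real $\gamma(t)$ and $d_\pm(t)\ge0$. For zero source and a given initial vector, it gives a single subspace, of the dimension stated in the abstract, that serves all coefficients.
\item This dimension is optimal in $N$, $\eps$ and $1-\alpha$ simultaneously, in the parameter range stated in the abstract. This remains true if the subspace may be fitted to the individual solution (Theorem \ref{thm2}).
\item A polylogarithmic bound also holds on a cube of any fixed dimension $d$, with coefficients that depend on $x$ and $t$. Here we assume uniform ellipticity, uniform analyticity in $x$ and a time step below a fixed threshold, but no regularity in $t$ (Theorem \ref{thm3}).
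\item In both settings, for fixed orders and a source with boundedly many separated terms, all time levels can be computed in factored form in $\cO(M+N^d)$ arithmetic operations, up to logarithmic factors (Theorem \ref{thm4}). The initial vector is arbitrary.
\end{enumerate}

The first result rests on the fact that the discrete Caputo derivative has its numerical range in a sector of half-angle less than $\pi/2$. We regard the whole scheme as one block Toeplitz matrix in space, with $M\times M$ blocks acting in time. The spare angle allows us to invert its symbol off the unit circle, whatever the coefficients are. The proof refines the energy inequality of \cite{Ali} and uses multipole expansions \cite{GR}. For the third result we bound the rank of a truncated Neumann series, an idea used in \cite{BC,KU}. The additional ingredient is a matrix algebra in which the products of length $k$ span a space of dimension polynomial in $k$.

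Section \ref{sec2} recalls the scheme and analyzes its time and space operators. Section \ref{sec3} contains the structure theorems and the lower bound. The fast solver is given in Section \ref{sec4}, and Section \ref{sec5} concludes.

\section{Implicit difference scheme}
\label{sec2}

Vector norms are Euclidean and matrix norms are spectral. We write $\iota=\sqrt{-1}$ and $\re B=(B+B^*)/2$. Until Section \ref{sec33}, the letters $c$ and $C$ denote positive constants that depend at most on $\beta$.

\subsection{Discretization and its space-time form}

Let $N\ge3$, $M\ge2$ and
\[
n=N-1,\quad h=\frac1N,\quad \tau=\frac TM,\quad \sigma=1-\frac\alpha2,\quad \eta=1-\alpha,\quad \mu=\tau^\alpha\Gamma(2-\alpha).
\]
Put $F(x)=x^{1-\alpha}$, $a_0=F(\sigma)$, $b_0=0$ and, for $l\ge1$,
\[
a_l=\int_0^1F'(l-1+\sigma+x)\,dx,\qquad b_l=\int_0^1\big(\tfrac12-x\big)F'(l-1+\sigma+x)\,dx .
\]
Let $c_l=a_l+b_{l+1}-b_l$. Up to the factor $\mu^{-1}$, Alikhanov's difference operator is
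\[
\cD_jy=\sum_{s=0}^jc^{(j)}_{j-s}(y^{s+1}-y^s),\qquad c^{(j)}_l=c_l\ \ (l<j),\qquad c^{(j)}_j=c_j-b_{j+1}.
\]

For a function $a$ on the unit circle, $T_n(a)$ denotes the $n\times n$ Toeplitz matrix whose $(i,l)$ entry is the Laurent coefficient $a[i-l]$. We use the symbols
\[
q(z)=z-z^{-1},\qquad w(z)=-(1-z)^\beta(\lambda_1z^{-1}+\lambda_0+\lambda_{-1}z),\qquad \tilde w(z)=w(1/z),
\]
where $\lambda_{\pm1}=(\beta^2\pm3\beta+2)/12$ and $\lambda_0=(4-\beta^2)/6$. With the principal branch of the power, all three are analytic off the real axis. The IDS of \cite{Gu} is
\begin{equation}
\cD_ju+A_jv^j=\mu f^j,\qquad v^j=\sigma u^{j+1}+(1-\sigma)u^j,\qquad 0\le j<M,
\label{ids}
\end{equation}
with $u^0=\phi\in\C^n$ and
\begin{equation}
A_j=\mu\Big(\frac{\gamma}{2h}\,T_n(q)+\frac{d_+}{h^\beta}\,T_n(w)+\frac{d_-}{h^\beta}\,T_n(\tilde w)\Big).
\label{Aj}
\end{equation}
The coefficients in $A_j$ and the source vector $f^j$ are evaluated at $t=(j+\sigma)\tau$. We measure errors relative to
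\[
\cN=\|\phi\|+T^\alpha\max_j\|f^j\| .
\]

For scalar sequences with $y^0=0$, let $\cD$ and $S$ be the lower triangular matrices that map $(y^1,\dots,y^M)$ to $(\cD_jy)_{j<M}$ and $(\sigma y^{j+1}+(1-\sigma)y^j)_{j<M}$, respectively. Then $\|S^{-1}\|\le1/(2\sigma-1)=1/\eta$. Set $K=\cD S^{-1}$ and ${\bf1}=(1,\dots,1)^T$. The scheme (\ref{ids}) is equivalent to
\begin{equation}
\begin{gathered}
\cA v=g,\qquad \cA=K\otimes I+\diag(A_0,\dots,A_{M-1}),\qquad g=(K{\bf1})\otimes\phi+\mu(f^j)_{j<M},\\
(u^j)_{j=1}^M={\bf1}\otimes\phi+(S^{-1}\otimes I)(v-{\bf1}\otimes\phi).
\end{gathered}
\label{all}
\end{equation}
Let $\tilde K$ be the lower triangular Toeplitz matrix of order $M$ with symbol
\[
\kappa(\zeta)=\frac{1-\zeta}{S(\zeta)}\sum_{l\ge0}c_l\zeta^l,\qquad S(\zeta)=\sigma+(1-\sigma)\zeta .
\]
It differs from $K$ in the first column only:
\begin{equation}
\big((K-\tilde K)v\big)^j=-b_{j+1}v^0/\sigma .
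\label{KK}
\end{equation}

\subsection{Analysis of the time and space operators}

Write $\rho_j=F'(j+\sigma)=\eta(j+\sigma)^{-\alpha}$ and $\varpi_l=c_{l-1}-c_l$.

\begin{lemma}
\label{lem1}
For $l\ge1$ we have $0<b_{l+1}\le b_l\le(\rho_{l-1}-\rho_l)/8$ and $\rho_l\le c^{(l)}_l\le c_l\le\rho_{l-1}$. Moreover, $\varpi_1>0$, $\sigma^2c_1\le\eta c_0$, and $\varpi_l\ge|F''(l+1)|/2$ for $l\ge2$.
\end{lemma}
\begin{pf}
Integration by parts gives $b_l=\frac12\int_0^1x(1-x)|F''(l-1+\sigma+x)|\,dx$, which proves the bounds on $b_l$. Hence $c_l^{(l)}\le c_l\le a_l\le\rho_{l-1}$, while
\[
c^{(l)}_l=a_l-b_l=\int_0^1(\tfrac12+x)F'(l-1+\sigma+x)\,dx\ge\rho_l .
\]
For $l\ge2$ it follows that $\varpi_l\ge\rho_{l-1}-a_l\ge|F''(l+1)|/2$. The remaining two claims follow from $c_0\ge\sigma^{1-\alpha}$, $c_1\le\eta\sigma^{-\alpha}$ and $\eta<\sigma<1$.
\end{pf}

Part (i) of the next lemma is the energy inequality of \cite{Ali} with an additional term. Part (iii) is the sector property on which our results depend.

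\begin{lemma}
\label{lem2}
The following hold with absolute constants $c$, $C$ and $C_0\ge1$.
\begin{itemize}
\item[(i)] For any vectors $y^0,y^1,\dots$ and $v^j=\sigma y^{j+1}+(1-\sigma)y^j$,
\[
2\re(\cD_jy,v^j)\ge\cD_j\|y\|^2+\rho_j\|v^j-y^0\|^2 .
\]
\item[(ii)] $\re\kappa(\zeta)\ge c\eta|1-\zeta|^\alpha$ for $|\zeta|\le1$.
\item[(iii)] For $0<\varrho\le1$ and $x\in\C^M$, the matrix $K_\varrho=(\varrho^{i-j}K_{ij})$ satisfies
\begin{equation}
|(K_\varrho x,x)|\le C_0\eta^{-1}\re(K_\varrho x,x).
\label{sector}
\end{equation}
Also, $\re K_\varrho\ge c\eta\max\{M^{-1},(1-\varrho)^\alpha\}I$ and $\|K_\varrho\|\le C/\eta$.
\end{itemize}
\end{lemma}
\begin{pf}
Let $\nu_1,\nu_2,\ldots\ge0$ satisfy $\sum_l\nu_l=c_0$ and $\nu_1\ge c_0-c_1$. Let $p,p_1,p_2,\dots$ be a bounded sequence of vectors and $v=\sigma p+(1-\sigma)p_1$. We multiply the identity
\[
2\re(p-p_l,v)=\|p\|^2-\|p_l\|^2+\|v-p_l\|^2-\|v-p\|^2
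\]
by $\nu_l$ and sum. By Lemma \ref{lem1},
\[
\nu_1\|v-p_1\|^2-c_0\|v-p\|^2\ge(\eta c_0-\sigma^2c_1)\|p-p_1\|^2\ge0,
\]
so that
\begin{equation}
2\re\Big(\sum_l\nu_l(p-p_l),v\Big)\ge\sum_l\nu_l(\|p\|^2-\|p_l\|^2)+\sum_{l\ge2}\nu_l\|v-p_l\|^2 .
\label{basic}
\end{equation}

(i) For $j\ge1$ we have $\cD_jy=\sum_{l=1}^{j+1}\nu_l(y^{j+1}-y^{j+1-l})$, where $\nu_l=c^{(j)}_{l-1}-c^{(j)}_l\ge\varpi_l$ for $l\le j$ and $\nu_{j+1}=c^{(j)}_j\ge\rho_j$. Thus (\ref{basic}) applies. For $j=0$,
\[
2\re(\cD_0y,v^0)-\cD_0\|y\|^2=\eta a_0\|y^1-y^0\|^2=\sigma^{-1}\rho_0\|v^0-y^0\|^2 .
\]

(ii) We have $S(\zeta)\kappa(\zeta)=\sum_{l\ge1}\varpi_l(1-\zeta^l)$, so $\kappa$ is analytic in the unit disc and continuous on its closure. Let $\zeta=e^{\iota\theta}$ with $0<|\theta|\le\pi$, and let $P=\lceil\pi/(2|\theta|)\rceil$. Then $\pi/2\le P|\theta|\le\pi$, and therefore
\[
|S(\zeta)-\zeta^l|^2+|S(\zeta)-\zeta^{l+P}|^2\ge\tfrac12|1-\zeta^P|^2\ge1 .
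\]
Apply (\ref{basic}) with $p=1$, $p_l=\zeta^l$ and $\nu_l=\varpi_l$, and pair the indices $l$ and $l+P$. This gives
\[
2|S(\zeta)|^2\re\kappa(\zeta)\ge\sum_{l\ge2}\varpi_l|S(\zeta)-\zeta^l|^2\ge\frac14\sum_{l\ge2}|F''(l+P+1)|\ge\frac14F'(P+3)\ge c\eta|\theta|^\alpha .
\]
In the other direction,
\[
|S(\zeta)\kappa(\zeta)|\le\frac\pi P\sum_{l\ge1}\varpi_l\min\{l,P\}=\frac\pi P\sum_{l<P}c_l=\frac\pi P\big(F(P-1+\sigma)+b_P\big)\le C|\theta|^\alpha .
\]
Since $|S(\zeta)|\le1$, we obtain
\begin{equation}
\re\kappa(\zeta)\ge c\eta|1-\zeta|^\alpha,\qquad |\kappa(\zeta)|\le C\eta^{-1}\re\kappa(\zeta)\qquad(|\zeta|=1).
\label{kappa}
\end{equation}
The first inequality extends to the disc because $|1-\zeta|^\alpha$ is subharmonic.

(iii) First let $\varrho=1$. Take $v=Sy\in\C^M$ with $y^0=0$, and put $\|v\|_\rho^2=\sum_j\rho_j|v^j|^2$. Since $\sum_lb_l\le\rho_0/8$ and $|y^1|\le2|v^0|$,
\[
\sum_{j<M}\cD_j|y|^2=\sum_{s=1}^Mc_{M-s}|y^s|^2-|y^1|^2\sum_{l=1}^Mb_l\ge-\tfrac12\rho_0|v^0|^2 .
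\]
Summing (i) gives $\re(Kv,v)\ge\frac14\|v\|_\rho^2\ge\eta\|v\|^2/(4M)$. By (\ref{KK}) and $b_{j+1}\le\rho_j/8$,
\[
|((K-\tilde K)v,v)|\le2|v^0|\Big(\sum_jb_{j+1}^2/\rho_j\Big)^{1/2}\|v\|_\rho\le\tfrac14\|v\|_\rho^2\le\re(Kv,v).
\]
Hence $\re\tilde K\le2\re K$. By (\ref{kappa}) and Parseval's identity, $|(\tilde Kv,v)|\le C\eta^{-1}\re(\tilde Kv,v)$. Together these estimates prove (\ref{sector}) for $K$. Also $\|K\|\le\|\cD\|\,\|S^{-1}\|\le C/\eta$.

Now let $\varrho<1$. As $K$ is lower triangular, $K_\varrho$ is the average of $U_\theta KU_\theta^*$ against the Poisson kernel, where $U_\theta=\diag(e^{\iota j\theta})$. All the bounds just proved pass to this average. In particular, $\re K_\varrho\ge\frac12\re\tilde K_\varrho$. The Toeplitz matrix $\tilde K_\varrho$ has symbol $\kappa(\varrho\zeta)$, so (ii) gives the remaining bound.
\end{pf}

We next continue the space symbols off the unit circle. The functions
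\[
\chi_\pm(s)=\frac{1\pm\iota e^s}{1\mp\iota e^s}=-\tanh s\pm\frac{\iota}{\cosh s}
\]
map the strip $|\im s|<\pi/2$ conformally onto the upper and the lower half-plane. For real $s$ we have $\chi_\pm(s)=e^{\pm\iota\theta}$, where $\tan(\theta/2)=e^s$. Let $L=\log(2n)$ and $\delta=\delta_0\eta$, with $0<\delta_0\le\min\{1/8,1/(4C_0)\}$, and define
\[
\Pi=\{s:|\re s|\le L+\delta,\ |\im s|\le\delta\},\qquad\Omega=\chi_+(\Pi)\cup\chi_-(\Pi).
\]
The compact set $\Omega$ avoids the real axis and is invariant under $z\mapsto1/z$. The functions $z^{\pm1}$, $w$ and $\tilde w$ are bounded on it by $C$.

\begin{lemma}
\label{lem3}
We have $c|\theta|^\beta\le\re w(e^{\iota\theta})\le|w(e^{\iota\theta})|\le C|\theta|^\beta$ for $|\theta|\le\pi$, and $\re T_n(w)\ge cn^{-2}I$. If $\delta_0$ is small enough, depending only on $\beta$, then for each $z\in\Omega$ there is $\vartheta\in[-\delta,\delta]$ such that
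\[
\re\big(e^{\iota\vartheta}q(z)\big)=0,\qquad\re\big(e^{\iota\vartheta}w(z)\big)\ge cn^{-2},\qquad\re\big(e^{\iota\vartheta}\tilde w(z)\big)\ge cn^{-2}.
\]
Moreover, $|q|\ge c/n$ on $\Omega$.
\end{lemma}
\begin{pf}
Write $w(z)=-\sum_{k\ge0}\omega_kz^{k-1}$. For $1<\beta<2$ it is known that $\sum_k\omega_k=0$, $\omega_0+\omega_2\ge0$ and $\omega_k>0$ for $k\ge3$; see \cite{HSC} and \cite[Lemma 2.4]{Gu}. Thus
\[
\re w(e^{\iota\theta})=\sum_k\omega_k\big(1-\cos(k-1)\theta\big)>0\qquad(0<|\theta|\le\pi).
\]
For $\beta=2$ this holds because $w(e^{\iota\theta})=2-2\cos\theta$.

Uniformly for $|\im s|\le1/8$, the function $w(\chi_\pm(s))$ tends to $w(-1)>0$ as $\re s\to+\infty$, and
\[
w(\chi_\pm(s))=2^\beta e^{\beta s}e^{\pm\iota\pi(1-\beta/2)}(1+o(1))\qquad(\re s\to-\infty).
\]
Hence $(1+e^{-\beta\re s})\,w(\chi_\pm(s))$ extends continuously to the compactified strip. Its real part is positive on the line $\im s=0$, including both ends, because $0\le\pi(1-\beta/2)<\pi/2$. This proves the bounds on the circle, and these give $\re T_n(w)\ge c\,T_n(|1-z|^2)\ge cn^{-2}I$.

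By compactness, the real part stays above a positive constant for $|\im s|\le\delta_0$, also after a rotation by an angle of at most $\delta_0$. On $\Pi$ we have $1+e^{-\beta\re s}\le Cn^2$. Since $\tilde w(\chi_\pm(s))=w(\chi_\mp(s))$, the two lower bounds hold for every $|\vartheta|\le\delta$. Finally, $q(\chi_\pm(s))=\pm2\iota/\cosh s$. We take $\vartheta=\arg\cosh s$ and note that $|\vartheta|\le|\im s|$ and $|\cosh s|\le Cn$.
\end{pf}

We fix such a $\delta_0$ from now on.

\section{Low-rank structure of the discrete solution}
\label{sec3}

\subsection{A formula of Gohberg--Semencul type for all time levels}

Let $Z$ be the twisted cyclic shift, $Ze_i=e_{i+1}$ for $i<n$ and $Ze_n=\iota e_1$, and let $E=e_1e_n^T$. The eigenvalues $z_1,\dots,z_n$ of $Z$ are the roots of $z^n=\iota$. With $\hat v(z)=\sum_iv_iz^{i-1}$ we have
\begin{equation}
\widehat{Zv}(z_k)=z_k\hat v(z_k),\qquad\hat e_1=1,\qquad\|v\|^2=\frac1n\sum_k\|\hat v(z_k)\|^2 .
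\label{dft}
\end{equation}
We use the same notation when the entries $v_i$ are vectors. Each $z_k$ has angular distance at least $\pi/(2n)$ from $\pm1$. Hence it lies in one of the arcs $\chi_\pm([-L,L])$.

Divide $\partial\Pi$ into $\cO(L/\delta)$ arcs of length at most $\delta/16$. Let $p_1,\dots,p_J$ be the images of their initial points under $\chi_+$ and $\chi_-$. These points depend only on $N$, $\alpha$ and $\beta$, and
\[
J\le C\eta^{-1}\log N .
\]
Define a space of rational functions and a space of matrices by
\begin{align*}
\cR_m&=\spn\{1,\ (z-p_\nu)^{-l}:1\le\nu\le J,\ 1\le l\le m\},\\
\cG_m&=\spn\{r(Z),\ r(Z)E\,\tilde r(Z):r,\tilde r\in\cR_m\}.
\end{align*}
Thus $\dim\cR_m=Jm+1$. Each element of $\cG_m$ is an $\iota$-circulant matrix plus a matrix of rank at most $Jm+1$.

\begin{lemma}
\label{lem4}
Let $\Phi$ be a matrix-valued function that is analytic near $\Omega$. There is a function $\tilde\Phi$ with entries in $\cR_m$ such that
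\[
\max_k\|\Phi(z_k)-\tilde\Phi(z_k)\|\le J2^{-m}\max_\Omega\|\Phi\|.
\]
\end{lemma}
\begin{pf}
Let $p=\chi(s_0)$ be one of the poles, where $\chi$ is $\chi_+$ or $\chi_-$. The disc $|s-s_0|<\delta$ misses $[-L,L]$, so its image under $\chi$ contains no $z_k$. Koebe's one-quarter theorem gives $|z_k-p|\ge\delta|\chi'(s_0)|/4$. Koebe's distortion theorem on the disc $|s-s_0|<1$ gives $|\chi'(s)|\le2|\chi'(s_0)|$ for $|s-s_0|\le1/8$. Therefore the arc of $\partial\Omega$ that starts at $p$ has length at most $|z_k-p|/2$. For $\zeta$ on this arc,
\[
\Big|\frac1{\zeta-z_k}+\sum_{l=0}^{m-1}\frac{(\zeta-p)^l}{(z_k-p)^{l+1}}\Big|\le\frac{2^{1-m}}{|z_k-p|}.
\]
Insert these expansions in Cauchy's formula on $\partial\Omega$. Each of the $J$ arcs contributes an error of at most $2^{-m}\max_\Omega\|\Phi\|$.
\end{pf}

\begin{lemma}
\label{lem5}
For $a\in\{q,w,\tilde w\}$ there is a row vector $H_a(z)$, analytic near $\Omega$ and with entries bounded by $C$ on $\Omega$, such that
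\[
\widehat{T_n(a)v}(z_k)=a(z_k)\hat v(z_k)-H_a(z_k)v\qquad(v\in\C^n,\ 1\le k\le n).
\]
\end{lemma}
\begin{pf}
Since $z_k^n=\iota$, the identity holds if the $l$th entry of $H_a(z)$ is
\[
z^{-1}\sum_{i\ge0}a[-l-i]z^{-i}+\iota\sum_{i\ge0}a[n+1-l+i]z^i .
\]
Each of the two sums is a constant, or else it equals $t_r(z)$ or $t_r(1/z)$ for some $r\ge1$, where $t_r(z)=\sum_{i\ge0}w[r+i]z^i$. This series is bounded by $\sum_i|w[i]|$ for $|z|\le1$. The formula
\[
t_r(z)=z^{-r}\Big(w(z)-\sum_{i=-1}^{r-1}w[i]z^i\Big)
\]
continues it to all nonreal $z$, and bounds it by $|w(z)|+\sum_i|w[i]|$ for $|z|\ge1$.
\end{pf}

The next lemma is the central estimate. It requires no upper bound on the blocks, and the blocks need not commute.

\begin{lemma}
\label{lem6}
Let $B,D_0,D_+,D_-\in\C^{p\times p}$. Suppose that $\re B$ is positive definite, that $|(Bx,x)|\le C_0\eta^{-1}\re(Bx,x)$ for all $x$, that $D_0$ is Hermitian, and that $D_\pm$ are Hermitian positive semidefinite. Then
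\[
\mathcal T=B\otimes I+D_0\otimes T_n(q)+D_+\otimes T_n(w)+D_-\otimes T_n(\tilde w)
\]
is invertible, and
\begin{equation}
\dist\big(\mathcal T^{-1},\,\C^{p\times p}\otimes\cG_m\big)\le C\|(\re B)^{-1}\|\,(N/\eta)^C\,2^{-m}.
\label{main}
\end{equation}
Moreover, $\dist(T_n(a),\cG_m)\le C(N/\eta)^C2^{-m}$ for $a\in\{q,w,\tilde w\}$.
\end{lemma}
\begin{pf}
Multiply each of the four blocks on both sides by $(\re B+D_++D_-)^{-1/2}$. This preserves the hypotheses. Undoing it increases the distance in (\ref{main}) by a factor of at most $\|(\re B)^{-1}\|$. It therefore suffices to prove the bound $C(N/\eta)^C2^{-m}$ when
\[
\re B+D_++D_-=I .
\]
In that case $\|D_\pm\|\le1$ and $\|B\|\le2C_0/\eta$. Since $T_n(q)$ is real and skew-symmetric, Lemma \ref{lem3} gives $\re\mathcal T\ge cn^{-2}I$. Thus $\|\mathcal T^{-1}\|\le Cn^2$.

\emph{Step 1: the symbol.} Put ${\bf a}(z)=B+q(z)D_0+w(z)D_++\tilde w(z)D_-$. For $z\in\Omega$ choose $\vartheta$ as in Lemma \ref{lem3}. Since $|\vartheta|\le\delta_0\eta$,
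\[
\re(e^{\iota\vartheta}B)\ge(\cos\vartheta-C_0\eta^{-1}|\sin\vartheta|)\re B\ge\tfrac12\re B .
\]
The matrix $e^{\iota\vartheta}q(z)D_0$ is skew-Hermitian. Hence $\re(e^{\iota\vartheta}{\bf a}(z))\ge cn^{-2}I$, and on $\Omega$ we obtain
\[
\|{\bf a}^{-1}\|\le Cn^2,\qquad
\|{\bf a}^{-1}D_0\|=\frac{\|I-{\bf a}^{-1}(B+wD_++\tilde wD_-)\|}{|q|}\le\frac{Cn^3}\eta .
\]
Let $\mathcal C$ be obtained from $\mathcal T$ by replacing each $T_n(a)$ with $a(Z)$. By (\ref{dft}), $\mathcal C^{-1}$ acts on the transform as multiplication by ${\bf a}(z_k)^{-1}$. By Lemma \ref{lem4}, it is within $CJn^22^{-m}$ of $\C^{p\times p}\otimes\cR_m(Z)$.

\emph{Step 2: the columns of $Y=\mathcal T^{-1}-\mathcal C^{-1}$.} Apply Lemma \ref{lem5} to $v=\mathcal T^{-1}g$. It gives $\widehat{Yg}(z_k)=\Phi(z_k)g$, where
\[
\Phi(z)={\bf a}(z)^{-1}\big(D_0\otimes H_q(z)+D_+\otimes H_w(z)+D_-\otimes H_{\tilde w}(z)\big)\mathcal T^{-1}.
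\]
By Step 1, $\Phi$ is analytic near $\Omega$, and $\|\Phi\|\le Cn^6/\eta$ on $\Omega$. Let $P$ be the orthogonal projection onto $\C^p\otimes\cR_m(Z)e_1$. The transform of $r(Z)e_1$ is $r(z_k)$, so Lemma \ref{lem4} and (\ref{dft}) yield
\begin{equation}
\|(I-P)Y\|\le\eps_m:=CJn^6\eta^{-1}2^{-m}.
\label{cols}
\end{equation}

\emph{Step 3: the rows of $Y$.} Let $Q$ be the $n\times n$ reversal matrix and put $Y^\sharp=(I\otimes Q)Y^T(I\otimes Q)$. This operation preserves norms and reverses products. Every Toeplitz matrix $G$ satisfies $QG^TQ=G$, and this includes the functions of $Z$. Hence $\mathcal T^\sharp$ and $\mathcal C^\sharp$ have the same form as $\mathcal T$ and $\mathcal C$, with the four blocks transposed. The transposed blocks satisfy the same hypotheses. So (\ref{cols}) holds for $Y^\sharp$, which means that $\|Y(I-P^\sharp)\|\le\eps_m$. Consequently,
\[
\|Y-PYP^\sharp\|\le2\eps_m .
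\]
Since $(Qr(Z)e_1)^T=e_n^Tr(Z)$, every $n\times n$ block of $PYP^\sharp$ is a combination of the matrices $r(Z)E\tilde r(Z)$ with $r,\tilde r\in\cR_m$. This proves (\ref{main}).

For the last claim, approximate $a(Z)$ by Lemma \ref{lem4}, and apply Steps 2 and 3 to $Y=T_n(a)-a(Z)$ with $\Phi=-H_a$.
\end{pf}

We call the source \emph{separated with $R$ terms} if
\begin{equation}
f^j=\sum_{\nu=1}^Rg_\nu^j\psi_\nu\qquad(0\le j<M)
\label{sep}
\end{equation}
for scalars $g^j_\nu$ and fixed vectors $\psi_\nu$. Both test problems of \cite{Gu} have $R\le3$.

\begin{theorem}
\label{thm1}
Let $0<\alpha<1$, $1<\beta\le2$, $0<\eps<1$ and $m=\lceil C\log(MN/(\eta\eps))\rceil$, where $C$ is large enough and depends only on $\beta$. For all real $\gamma(t)$ and all $d_\pm(t)\ge0$ there are matrices $G_j,G_{j,s}\in\cG_m$ such that, for all data, the solution of (\ref{ids})--(\ref{Aj}) satisfies
\begin{equation}
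\Big\|u^j-G_j\phi-\sum_{s=0}^{M-1}G_{j,s}f^s\Big\|\le\eps\,\cN\qquad(0\le j\le M).
\label{formula}
\end{equation}
If (\ref{sep}) holds, every $u^j$ lies within $\eps\cN$ of the space
\begin{equation}
\cV=\spn\big\{r(Z)\psi:r\in\cR_m,\ \psi\in\{e_1,\phi,\psi_1,\dots,\psi_R\}\big\}.
\label{V1}
\end{equation}
This space does not depend on $\gamma$, $d_\pm$ or the $g_\nu^j$, and
\begin{equation}
\dim\cV\le C(R+1)\,\frac{\log N}{1-\alpha}\,\log\frac{MN}{(1-\alpha)\eps}.
\label{dim}
\end{equation}
\end{theorem}
\begin{pf}
The matrix $\cA$ in (\ref{all}) has the form treated in Lemma \ref{lem6}, with $B=K$ and diagonal matrices $D_0,D_\pm$. By Lemma \ref{lem2}(iii), the hypotheses hold, $\|(\re K)^{-1}\|\le CM/\eta$, and $\|g\|\le C\sqrt M\,\cN/\eta$. Replace $\cA^{-1}$ in (\ref{all}) by its approximation from $\C^{M\times M}\otimes\cG_m$. Since $I\in\cG_m$ and $\|S^{-1}\|\le1/\eta$, we obtain a representation of the form (\ref{formula}) with error at most $C(MN/\eta)^C2^{-m}\cN$. The choice of $m$ makes this at most $\eps\cN$. Finally, $\cG_m\psi\subset\cR_m(Z)\psi+\cR_m(Z)e_1$ for every $\psi$, and $\dim\cV\le(R+2)(Jm+1)$.
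\end{pf}

\subsection{Sharpness of the rank bound}

We now show that a single solution can require all three factors $\log N$, $\log(1/\eps)$ and $(1-\alpha)^{-1}$.

\begin{theorem}
\label{thm2}
There are absolute constants $c>0$ and $N_0$ with the following property. Let $1/2\le\alpha<1$, $M\ge N\ge N_0$, $0<\eps\le1/N$ and $\eta^{-1}\log(1/\eps)\le N^{1/20}$. Take $d_\pm=0$ and $f=0$. Then there are a real coefficient $\gamma(t)$ and a real unit vector $\phi$ such that every subspace $\cV\subset\C^n$ with $\max_{0\le j\le M}\dist(u^j,\cV)\le\eps$ satisfies
\[
\dim\cV\ge c\,\frac{\log N}{1-\alpha}\,\log\frac1\eps .
\]
If also $M\le1/\eps$, this matches (\ref{dim}) for $R=0$ up to a constant factor.
\end{theorem}
\begin{pf}
All constants in this proof are absolute. Choose $\gamma$ so that $A_0=0$ and $A_j=A:=N^{-1/8}T_n(q)$ for $j\ge1$, and continue the recursion (\ref{ids}) for all $j$.

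\emph{Step 1: resolvents close to $\cV$.} Lemma \ref{lem2}(i) gives $\cD_j\|u\|^2\le0$. Thus $\|u^{j+1}\|^2$ is at most a convex combination of the earlier values, and $\|u^j\|\le1$ for all $j$. Since $v^0=\phi$, (\ref{KK}) shows that $K$ and $\tilde K$ agree on $(v^j-\phi)_j$. Taking generating functions, we find
\[
\psi(\zeta):=\kappa(\zeta)\big(\kappa(\zeta)I+A\big)^{-1}\phi=(1-\zeta)\sum_{j\ge1}v^j\zeta^{j-1}\qquad(|\zeta|<1).
\]
We use the points $\zeta=e^{-\theta(\eta+\iota)}$ with $N^{-1/2}\le\theta\le\eta$. The hypotheses give $|\zeta|^{M-1}\le\eps$, and therefore
\begin{equation}
\dist(\psi(\zeta),\cV)\le\frac{|1-\zeta|}{1-|\zeta|}\big(\eps+|\zeta|^{M-1}\big)\le\frac{8\eps}\eta .
\label{close}
\end{equation}

\emph{Step 2: the values of $\kappa$.} Let $P=\lceil1/\theta\rceil$. The sum $\Sigma=\sum_{l<P}c_l=F(P-1+\sigma)+b_P$ is comparable to $P^\eta$. By Lemma \ref{lem1}, the $c_l$ decrease and $c_l\le2\eta l^{-\alpha}$ for $l\ge1$. Summation by parts in the tail gives
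\[
\Big|\sum_{l\ge0}c_l\zeta^l-\Sigma\Big|\le|1-\zeta|\sum_{l<P}lc_l+\frac{2c_P}{|1-\zeta|}\le C\eta\Sigma .
\]
Also $1-\zeta=\iota\theta(1+\cO(\eta))$ and $1/S(\zeta)=1+\cO(\eta)$. Hence $\kappa(\zeta)=\iota\theta\Sigma(1+\cO(\eta))$, so that
\[
|\kappa(\zeta)|\le C\theta^\alpha,\qquad\big|\kappa(\zeta)-\iota|\kappa(\zeta)|\big|\le C\eta|\kappa(\zeta)| .
\]
At $\theta=N^{-1/2}$ we have $|\kappa|\le CN^{-1/4}$. At $\theta=\eta$, Lemma \ref{lem2}(ii) gives $|\kappa|\ge c\eta^2\ge cN^{-1/10}$. For large $N$, the modulus $|\kappa|$ therefore takes every value in $\mathcal I=[N^{-1/5},N^{-1/8}]$.

\emph{Step 3: a Cauchy matrix.} Let $c_*\le1/40$ be a small constant, and put
\[
r=\lfloor c_*\eta^{-1}\log N\log(1/\eps)\rfloor,\qquad\Delta=\frac{\log N}{40r}.
\]
For large $N$ we have $1\le r\le N^{1/10}$ and $\Delta\ge N^{-1/20}$. The eigenvalues of $A$ are $-\iota x$ with $x=2N^{-1/8}\cos(k\pi/N)$, $1\le k\le n$. On a logarithmic scale, $\mathcal I$ has length $3r\Delta$, and the gaps between these numbers in $\mathcal I$ are at most $2\pi N^{-37/40}\le\Delta$. We can thus select $x_1<\dots<x_r$ among them in $\mathcal I$ with $\log(x_{l+1}/x_l)\ge\Delta$. Let $\xi_l$ be corresponding unit eigenvectors, and set
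\[
\phi=(2r)^{-1/2}\sum_{l=1}^r(\xi_l+\bar\xi_l).
\]
By Step 2 there are points $\zeta_k$ such that the nonreal numbers $y_k=-\iota\kappa(\zeta_k)$ satisfy $|y_k|=x_k$ and $|y_k-x_k|\le C\eta x_k$. The component of $\psi(\zeta_k)$ along $\xi_l$ is $(2r)^{-1/2}B_{lk}$, where $B_{lk}=y_k/(y_k-x_l)$. The inversion formula for Cauchy matrices \cite{Sch} gives
\[
|(B^{-1})_{kl}|=\frac{|x_l-y_l|\,|x_k-y_k|}{x_k\,|y_k-x_l|}\prod_{i\ne l}\frac{|x_l-y_i|}{|x_l-x_i|}\prod_{i\ne k}\frac{|y_k-x_i|}{|y_k-y_i|}.
\]
The first factor is at most $4/(1-e^{-\Delta})\le8N^{1/20}$. For the products we use $|y_k-y_i|\ge|x_k-x_i|$ and
\[
|x_l-y_i|^2=(x_l-x_i)^2+x_lx_i|1-y_i/x_i|^2,\qquad(x_l-x_i)^2\ge x_lx_i\Delta^2(l-i)^2 .
\]
Each product is therefore at most
\[
\prod_{i\ge1}\Big(1+\frac{C^2\eta^2}{i^2\Delta^2}\Big)\le e^{\pi C\eta/\Delta}\le\eps^{-40\pi Cc_*}\le\eps^{-1/8},
\]
if $c_*$ is small enough. Hence $\|B^{-1}\|\le8rN^{1/20}\eps^{-1/4}$. For large $N$, the smallest singular value of the matrix $[\psi(\zeta_1),\dots,\psi(\zeta_r)]$ is then at least $cN^{-1/5}\eps^{1/4}\ge\eps^{1/2}$.

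If $\dim\cV<r$, then (\ref{close}) bounds the same singular value above by $8\sqrt r\,\eps/\eta\le8N^{1/10}\eps<\eps^{1/2}$. This is a contradiction, so $\dim\cV\ge r$.
\end{pf}

\subsection{Space-dependent coefficients and several dimensions}
\label{sec33}

On $(0,1)^d$, with zero boundary values, consider
\begin{equation}
\partial^\alpha_{0,t}u=\sum_{k=1}^d\Big(\gamma_k(x,t)\,\partial_{x_k}u+d_{k,+}(x,t)\,{}_0D^{\beta_k}_{x_k}u+d_{k,-}(x,t)\,{}_{x_k}D^{\beta_k}_1u\Big)+f,
\label{pded}
\end{equation}
where $0<\alpha<1$ and $1<\beta_k\le2$. The IDS is (\ref{ids}) on $(\C^n)^{\otimes d}$, with $A_j=\mu L_j$ and
\[
L_j=\sum_{k=1}^d\Big(\frac{\diag(\gamma_k)}{2h}T^{(k)}(q)+\frac{\diag(d_{k,+})}{h^{\beta_k}}T^{(k)}(w_k)+\frac{\diag(d_{k,-})}{h^{\beta_k}}T^{(k)}(\tilde w_k)\Big).
\]
Here $w_k$ is the symbol $w$ of order $\beta_k$, the matrix $T^{(k)}(a)$ applies $T_n(a)$ in direction $k$, and the coefficients are sampled on the grid at $t=(j+\sigma)\tau$. We make the following assumption.
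\begin{itemize}
\item[(H)] For each $t$, the coefficients are real on $[0,1]^d$ and extend analytically to a complex neighborhood of this cube, where they are bounded. The neighborhood and the bound do not depend on $t$. Moreover, $d_{k,+}+d_{k,-}\ge d_*>0$ on $[0,1]^d\times[0,T]$ for every $k$.
\end{itemize}
For problem (\ref{pded}), constants may depend on $\alpha$, the $\beta_k$, $d$, $T$ and the quantities in (H). We use the smallest of the numbers $\delta_0(\beta_k)$.

To include multiplication by $x$, we adjoin $X=\diag(0,1,\dots,n-1)$ and define
\[
\cB_k=\cG_k+\spn\{r(Z)X^l:0\le l\le k,\ r\in\cR_{k-l}\}.
\]

\begin{lemma}
\label{lem7}
We have $\dim\cB_k\le2(Jk+1)^2$ and $\cB_k\cB_{k'}\subset\cB_{k+k'}$.
\end{lemma}
\begin{pf}
The dimension bound follows by counting the spanning matrices. The space $\cR_k$ consists of the rational functions that are bounded at infinity and have poles only at the $p_\nu$, of order at most $k$. Hence $\cR_k\cR_{k'}\subset\cR_{k+k'}$ and
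\begin{equation}
\cR_k(Z)\cB_{k'}\subset\cB_{k+k'}.
\label{inc}
\end{equation}
Direct computation gives
\[
[X,Z]=Z-\iota nE,\qquad XE=0,\qquad EX=(n-1)E,
\]
and $EGE$ is a multiple of $E$ for every matrix $G$. For $G=(Z-p_\nu I)^{-1}$ we get $[X,G]=-G-p_\nu G^2+\iota nGEG$. By the Leibniz rule, $[X,r(Z)]\in\cG_{k+1}$ for $r\in\cR_k$. Therefore
\[
Er(Z)X=(n-1)Er(Z)-E[X,r(Z)]\in E\,\cR_{k+1}(Z).
\]
Iteration shows that $E\cB_k\subset E\,\cR_k(Z)$ and $\cG_kX^l\subset\cB_{k+l}$. The identities
\[
Xr(Z)X^l=r(Z)X^{l+1}+[X,r(Z)]X^l,\qquad Xr(Z)E=[X,r(Z)]E
\]
now give $X\cB_k\subset\cB_{k+1}$. Together with (\ref{inc}), these inclusions show that each spanning matrix of $\cB_k$, acting from the left, maps $\cB_{k'}$ into $\cB_{k+k'}$.
\end{pf}

We also need a discrete G\aa rding inequality. Its proof is a standard commutator argument; compare \cite{LN}. Put $W=\sum_kh^{-\beta_k}\re T^{(k)}(w_k)$.

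\begin{lemma}
\label{lem8}
Under {\rm(H)} there is a constant $C_1$ such that, for all $j$ and $v$,
\[
\re(L_jv,v)\ge C_1^{-1}(Wv,v)-C_1\|v\|^2,\qquad|(L_jv,v)|\le C_1\big((W+I)v,v\big).
\]
\end{lemma}
\begin{pf}
Using a cutoff, extend the coefficients to smooth real $2\pi$-periodic functions with $d_{k,+}+d_{k,-}\ge d_*/2$. Each extended coefficient has an expansion $a(x)=\sum_{\nu\in\mathbb Z^d}a_\nu e^{\iota\nu\cdot x}$ with $\sum_\nu|a_\nu|(1+|\nu|)^2\le C$, uniformly in $t$. Extend $v$ by zero to $h\mathbb Z^d$.

Fix $k$, and let $p(\theta)$ be one of the symbols $q/(2h)$, $h^{-\beta_k}w_k$, $h^{-\beta_k}\tilde w_k$, evaluated at $e^{\iota\theta}$. Write $p(D)$ for the corresponding convolution in direction $k$. Let $\lambda=(h^{-\beta_k}\re w_k)^{1/2}$ and $p_0=(\re p)^{1/2}$, so that $p_0$ is $0$ or $\lambda$. By Lemma \ref{lem3}, $\lambda$ is comparable to $(|1-e^{\iota\theta}|/h)^{\beta_k/2}$. Also $|w_k'(e^{\iota\theta})|\le C|1-e^{\iota\theta}|^{\beta_k-1}$, and $\beta_k-1\le\beta_k/2$. For $\theta'=\theta-h\nu_k$ it follows that
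\begin{align}
|p(\theta)|&\le C(1+|\nu|)(1+\lambda(\theta))(1+\lambda(\theta')),\label{g1}\\
|p(\theta)-p(\theta')|&\le C(1+|\nu|)^2(1+\lambda(\theta)).\label{g2}
\end{align}
Multiplication by $e^{\iota\nu\cdot x}$ moves the frequency $\theta$ to $\theta'$. Thus (\ref{g1}) gives $|(a\,p(D)v,v)|\le C\|(1+\lambda(D))v\|^2$. The sum of $\|\lambda(D)v\|^2$ over the directions is $(Wv,v)$, so the upper bound follows.

Next, $\re(a\,p(D))-p_0(D)\,a\,p_0(D)=\sum_\nu a_\nu e^{\iota\nu\cdot x}r_\nu(D)$, where
\[
r_\nu(\theta)=\tfrac12\big(p_0(\theta)-p_0(\theta')\big)^2+\tfrac\iota2\im\big(p(\theta)-p(\theta')\big).
\]
Since $|r_\nu(\theta)|\le|p(\theta)-p(\theta')|$, (\ref{g2}) shows that direction $k$ contributes at least
\[
\tfrac12d_*\|\lambda(D)v\|^2-C\big(\|v\|+\|\lambda(D)v\|\big)\|v\|
\]
to $\re(L_jv,v)$. Young's inequality and summation over $k$ finish the proof.
\end{pf}

\begin{theorem}
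\label{thm3}
Assume {\rm(H)}. There are constants $\tau_0>0$ and $C$, independent of $M$, $N$ and $\eps\in(0,1)$, such that the following holds for $\tau\le\tau_0$ and $m=\lceil C\log(MN/\eps)\rceil$. The IDS for (\ref{pded}) is uniquely solvable, and (\ref{formula}) holds with $G_j,G_{j,s}\in\cB_{3m^2}^{\otimes d}$. If (\ref{sep}) holds, every $u^j$ lies within $\eps\cN$ of
\begin{equation}
\cV=\spn\big\{G\psi:G\in\cB_{3m^2}^{\otimes d},\ \psi\in\{\phi,\psi_1,\dots,\psi_R\}\big\},
\label{V2}
\end{equation}
and $\dim\cV=\cO\big((R+1)\log^{6d}(MN/\eps)\big)$. The same space serves all coefficients that satisfy {\rm(H)} with the same neighborhood and bounds.
\end{theorem}
\begin{pf}
Call a quantity \emph{negligible} if it is at most $C(MN)^Ce^{-cm}$, with constants independent of $m$.

\emph{Step 1: a Neumann series.} Take $\varrho=1-C_2\tau$ and $\tau_0=1/(2C_2)$. By Lemma \ref{lem2}(iii), we can fix $C_2$ so large that $\re K_\varrho\ge2(C_1+1)\mu I$. The matrix
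\[
\cA_\varrho=K_\varrho\otimes I+\mu\diag(L_0,\dots,L_{M-1})
\]
is similar to $\cA$ through $\diag(\varrho^j)\otimes I$, whose condition number is at most $e^{2C_2T}$. Put $\cP=\re K_\varrho\otimes I+\mu I\otimes W$. Lemmas \ref{lem2} and \ref{lem8} give
\begin{equation}
\re\cA_\varrho\ge c\,\cP,\qquad|(\cA_\varrho v,v)|\le C(\cP v,v),\qquad cM^{-1}I\le\cP\le CN^2I .
\label{coer}
\end{equation}
In particular, the scheme is uniquely solvable. For a small constant $\omega>0$, (\ref{coer}) shows that $\mathcal E=I-\omega\cP^{-1}\cA_\varrho$ has norm at most $1-c$ in the inner product defined by $\cP$. Passing between this norm and the Euclidean norm costs a power of $MN$. Hence $\cA_\varrho^{-1}$ differs negligibly from
\begin{equation}
\omega\sum_{l=0}^{m-1}\mathcal E^l\,\cP^{-1}.
\label{neu}
\end{equation}

\emph{Step 2: one direction.} Fix a direction $k$. Combine time and all other directions into one factor $\C^p$, where $p=Mn^{d-1}$. Then $\cP$ has the form treated in Lemma \ref{lem6}, with a Hermitian block $B\ge cM^{-1}I$, with $D_0=0$ and with $D_\pm=\frac12\mu h^{-\beta_k}I$. So $\cP^{-1}$ is at negligible distance from $\C^{p\times p}\otimes\cB_m$.

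By (H), the tensor product Chebyshev interpolants of degree $m$ approximate the coefficients within $Ce^{-cm}$, uniformly in $t$. Multiplication by such an interpolant belongs to $\C^{p\times p}\otimes\cB_m$. The last claim of Lemma \ref{lem6} and Lemma \ref{lem7} then show that $\cA_\varrho$ is at negligible distance from $\C^{p\times p}\otimes\cB_{2m}$.

Consequently, $\mathcal E$ differs negligibly from some $\tilde{\mathcal E}\in\C^{p\times p}\otimes\cB_{3m}$. For $m\ge C\log(MN)$, both are contractions in the $\cP$-norm, and so
\[
\|\mathcal E^l-\tilde{\mathcal E}^l\|_\cP\le l\,\|\mathcal E-\tilde{\mathcal E}\|_\cP .
\]
Substitute the approximations of $\mathcal E$ and $\cP^{-1}$ in (\ref{neu}). By Lemma \ref{lem7}, the result lies in $\C^{p\times p}\otimes\cB_{3m^2}$, and it differs negligibly from $\cA_\varrho^{-1}$.

\emph{Step 3: all directions.} Step 2 gives one such matrix space for each $k$. In the Frobenius inner product, the orthogonal projections onto these spaces act on different tensor factors. They commute, and their product projects onto $\C^{M\times M}\otimes\cB_{3m^2}^{\otimes d}$. The Frobenius distance from $\cA_\varrho^{-1}$ to this space is at most the sum of the $d$ separate distances. It is negligible, since the Frobenius and spectral norms differ by a factor of at most $(Mn^d)^{1/2}$.

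The similarity in Step 1 acts on time only, so the same conclusion holds for $\cA^{-1}$. Formula (\ref{formula}) now follows from (\ref{all}) as in Theorem \ref{thm1}. Finally, $\dim\cB_{3m^2}\le CJ^2m^4\le C\log^6(MN/\eps)$.
\end{pf}

\begin{remark}
{\rm For $d=2$, some restriction on the coefficients is necessary. Let $\xi_l$, $1\le l\le p=\lfloor n/2\rfloor$, be unit eigenvectors of $T_n(q)$ with eigenvalues $-\iota x_l$, $x_l>0$. Take $\phi=\sum_l\phi_l$, where $\phi_l$ is the real part of the vector $\xi_l\otimes\xi_1$. Take $f=0$ and the pure convection matrix $A_0=s\,(x_1T^{(1)}(q)-x_lT^{(2)}(q))$. Then $v^0=a_0(a_0I+\sigma A_0)^{-1}\phi$ tends to $\phi_l$ as $s\to\infty$. The $\phi_l$ are orthogonal and have norm $p^{-1/2}\|\phi\|$. Hence a subspace that serves all convection fields with $\eps\le1/(2\sqrt p)$ has dimension at least $3p/4$.}
\end{remark}

\section{Fast solution technique based on rational Krylov spaces}
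\label{sec4}

The spaces (\ref{V1}) and (\ref{V2}) can be built from the data before any time step is taken. We project the IDS onto them, as described in Algorithm \ref{alg}. Its time loop involves no vector on the full grid. The source is supplied in the form (\ref{sep}). We count exact arithmetic operations, and an evaluation of a coefficient or of an elementary function counts as one operation.

\begin{algorithm}[!htbp]
\caption{Low-rank implementation of the IDS}
\label{alg}
\begin{algorithmic}[1]
\STATE Compute a matrix $V$ whose columns are an orthonormal basis of (\ref{V1}) for problem (\ref{pde}), or of (\ref{V2}) for problem (\ref{pded}).
\STATE For (\ref{pde}), form $V^*T_n(a)V$ for $a=q,w,\tilde w$ by FFTs. For (\ref{pded}), form $V^*\diag(P)T^{(k)}(a)V$ for each direction $k$, each of its three symbols $a$, and each tensor product Chebyshev polynomial $P$ of degree at most $m$ in every variable.
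\STATE Set $y^0=V^*\phi$ and compute $V^*\psi_1,\dots,V^*\psi_R$.
\FOR{$j=0,1,\dots,M-1$}
\STATE Assemble $V^*A_j'V$ from Step 2. Here $A_j'=A_j$ for (\ref{pde}). For (\ref{pded}), $A_j'$ uses the Chebyshev interpolants of the coefficients.
\STATE Solve $\cD_jy+V^*A_j'V\big(\sigma y^{j+1}+(1-\sigma)y^j\big)=\mu\sum_\nu g^j_\nu V^*\psi_\nu$ for $y^{j+1}$.
\ENDFOR
\STATE Return $V$ and $y^0,\dots,y^M$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm4}
Let the source satisfy (\ref{sep}) and let $0<\eps<1$. In each of the following cases, take $m=\lceil C\ell\rceil$ with a sufficiently large constant $C$. Then Algorithm \ref{alg} is well defined and
\[
\max_{0\le j\le M}\|u^j-Vy^j\|\le\eps\,\cN .
\]
\begin{itemize}
\item[(a)] For (\ref{pde}), with real $\gamma$ and $d_\pm\ge0$, let $\Lambda$ be the maximum of $1+T^\alpha(|\gamma|+d_++d_-)$ over the times $(j+\sigma)\tau$. Put
\[
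\ell=\log\frac{MN\Lambda}{(1-\alpha)\eps},\qquad r=\frac{(R+1)\,\ell\log N}{1-\alpha}.
\]
The algorithm uses $\cO(Nr^2+Mr^3+Mr\log^2M)$ operations and $\cO((M+N)r)$ storage. The constants depend only on $\beta$.
\item[(b)] For (\ref{pded}), under {\rm(H)} and with $\tau\le\tau_0$, put $\ell=\log(MN/\eps)$. The algorithm uses $\cO\big((M+N^d)(R+1)^3\ell^{C_d}\big)$ operations, where the exponent $C_d$ depends only on $d$.
\end{itemize}
\end{theorem}
\begin{pf}
Let ${\bf V}=I\otimes V$, and let $\cA'$ be the matrix in (\ref{all}) with $A_j'$ in place of $A_j$. The averages $\tilde v^j=\sigma y^{j+1}+(1-\sigma)y^j$ solve ${\bf V}^*\cA'{\bf V}\tilde v={\bf V}^*g$.

In case (a), $\cA'=\cA$ and $\re\cA\ge\re K\otimes I\ge c\eta M^{-1}I$. In case (b), $\cA-\cA'$ is block diagonal in time and has norm at most $CN^2e^{-cm}$. By (\ref{coer}), the weighted matrix $\cA'_\varrho$ then has real part at least $cM^{-1}I$. The weight acts on time only, so it commutes with the compression by ${\bf V}$. In both cases,
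\[
\|({\bf V}^*\cA'{\bf V})^{-1}\|\le CM/\eta,\qquad\|\cA^{-1}\|\le CM/\eta .
\]
The compressed matrix is block lower triangular, so each system in Step 6 is nonsingular. Furthermore,
\[
{\bf V}^*\cA'{\bf V}\,(\tilde v-{\bf V}^*v)={\bf V}^*\big[(\cA-\cA')v+\cA'(I-{\bf V}{\bf V}^*)v\big].
\]
We have $\|\cA'\|\le C(\eta^{-1}+N^2\Lambda)$ in case (a) and $\|\cA'\|\le CN^2$ in case (b). Thus $\|\cA'\|\le e^{C\ell}$ and $\|v\|\le e^{C\ell}\cN$. The proofs of Theorems \ref{thm1} and \ref{thm3} give $\|(I-{\bf V}{\bf V}^*)v\|\le e^{C\ell-cm}\cN$. Hence $\|v-{\bf V}\tilde v\|\le e^{C\ell-cm}\cN$. Since $Vy^0=\phi$, the errors $u^j-Vy^j$ are the components of $(S^{-1}\otimes I)(v-{\bf V}\tilde v)$. The error bound follows from the choice of $m$.

We now count operations. In case (a) there are $\cO(r)$ spanning vectors. Apart from the starting vectors, each is obtained from an earlier one by a solve with $Z-p_\nu I$, which costs $\cO(N\log N)$. Together with orthonormalization and Steps 2--3, this takes $\cO(Nr^2)$ operations. Assembling and solving the small systems takes $\cO(Mr^3)$. Apart from the term $-b_{j+1}(y^1-y^0)$, the history sums are convolutions. The recursive FFT method of \cite{HLS} evaluates them exactly, as the time stepping proceeds, in $\cO(Mr\log^2M)$ operations and $\cO(Mr)$ storage.

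In case (b) there are $\cO((R+1)\ell^{6d})$ spanning vectors. Each is produced by $\cO(m^2)$ applications of $X$, $E$ or $(Z-p_\nu I)^{-1}$ along grid lines. Step 2 forms $\cO(\ell^d)$ matrices. Each time level needs $\cO(\ell^d)$ coefficient values and one dense solve of order $\cO((R+1)\ell^{6d})$. The history is treated as in case (a), and the stated bound follows.
\end{pf}

\begin{remark}
{\rm Whenever the IDS has error $\cO(\tau^2+h^2)$ in the discrete $L_2$ norm, a tolerance $\eps$ of that order preserves this accuracy. For a fixed problem with bounded coefficients, a separated source and $M$ proportional to $N$, case (a) then costs $\cO(N\log^6N)$ operations in total. Time stepping with one FFT-based solve per level costs at least of order $N^2\log N$.}
\end{remark}

\section{Conclusions}
\label{sec5}

For $0<\alpha<1$ and coefficients that depend only on time, the whole evolution defined by the one-dimensional IDS can be represented approximately in a small fixed space of twisted circulant and low-rank matrices. The representation is uniform in the convection and diffusion coefficients. The resulting rank bound is sharp in the range of Theorem \ref{thm2}, and its factor $(1-\alpha)^{-1}$ describes how the low-rank structure deteriorates as the classical equation is approached. Under assumption (H) and for $\tau\le\tau_0$, a polylogarithmic bound persists for space-dependent coefficients in any fixed dimension. For separated sources, the costs of the time grid and the space grid are then added instead of multiplied, up to logarithmic factors.

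These results concern exact arithmetic and output in factored form, and we have not carried out numerical experiments. The poles were chosen for ease of proof, and we do not claim that the logarithmic exponents in Theorems \ref{thm3} and \ref{thm4} are optimal. A more economical choice of poles and a rounding error analysis remain to be studied.

\end{document}
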